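# Solomonoff's Predictor Is Tied to the Log Loss Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the log loss function, Solomonoff's predictor performs on every data sequence as well as any computable prediction algorithm, to within an additive constant. This note shows that, apart from multiples of the log loss function, no computable proper mixable loss function has this property, even approximately. For each such loss function and each universal semimeasure, there is a data sequence on which Solomonoff's predictor loses to the constant prediction $1/2$ by a margin that grows linearly. In particular, its average Brier loss can stay above $1/4$ by a fixed amount. It follows that the predictor is not even weakly calibrated, and that a fixed recalibration of its predictions can reduce its log loss by a linear amount.

## 1 Introduction

Solomonoff's predictor [13] is the standard idealization of a universal learning method, and two kinds of guarantee support this status. If the data are generated by a computable probability measure, its expected loss is nearly optimal under every bounded loss function (Hutter [6]). If nothing is assumed about the data, it still competes with all computable prediction algorithms, but this is known only for the log loss function (see Sterkenburg [14], Sections 2.3 and 3.3, for a recent account). The question addressed here is whether the two guarantees can be combined. Is the predictor universal on individual sequences under the Brier loss function, say?

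A theorem of Vovk [16] suggests that it should be. If a computable prediction algorithm is optimal on a data sequence under the log loss function, then it is optimal on that sequence under every computable proper mixable loss function. Solomonoff's predictor is optimal under the log loss function on all sequences, and so it satisfies every hypothesis of the theorem except computability.

Our answer is nevertheless negative. The conclusion fails for every loss function in Vovk's class other than the multiples of log loss, and for every choice of the universal semimeasure. The regret is linear, and it is suffered against a predictor that ignores the data. The proof relies on the idea of [16], which is to convert a difference of losses into a semimeasure. It also relies on the function $(1-p)\lambda_0'(p)$, used there to compare a loss function with log loss.

Other defects of Solomonoff's predictor are known. Hutter and Muchnik [7] found a universal semimeasure whose predictions do not converge on some Martin-Löf random sequence, and Lattimore and Hutter [9] extended this to all universal mixtures. The closest recent work is that of Bauwens and Kuznetsov [2], continuing [10]. They show that on the bits fixed by a computable pattern the squared errors are summable, while the absolute errors over $T$ steps can add up to $\Omega(\log T/\log\log T)$. These results concern particular steps. They give no lower bound on the regret, since errors at those steps may be offset by gains at others. Bayesian prediction with a restricted, misspecified model can be suboptimal under other loss functions [5], but here the model contains all computable measures.

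Our construction is a game against the enumeration of a semimeasure, in the tradition of Gács [4]; see also [1, 2].

## 2 Loss Functions

We adopt the setting of [16]. A prediction $p\in[0,1]$ for a label $y\in\{0,1\}$ suffers the loss $\lambda_y(p)\in[0,\infty]$. The function $\lambda_0$ is nondecreasing, $\lambda_1$ is nonincreasing, both are finite on $(0,1)$, and $\lambda_0(0)=\lambda_1(1)=0$. We write $\mathbb E_p$ for the expectation over a label $y$ that equals 1 with probability $p$.

The loss function is *proper* if $\mathbb E_p\lambda_y(p)\le\mathbb E_p\lambda_y(q)$ for all $p$ and $q$. For $\eta>0$, it is *$\eta$-mixable* if the points of $[0,1]^2$ lying coordinatewise below some point $(e^{-\eta\lambda_0(p)},e^{-\eta\lambda_1(p)})$ form a convex set. A *CPM* loss function is one that is computable, proper, and $\eta$-mixable for some $\eta$.

The following lemma is essentially known. Its first part is the inequality behind Theorem 1 of [16] (see also [3]), and its second part is a form of the classical representation of proper loss functions [12].

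**Lemma 1.** *Let $\lambda$ be proper and $\eta$-mixable. For all $p\in(0,1)$ and $q\in[0,1]$,*
$$\mathbb E_p\,e^{\eta(\lambda_y(p)-\lambda_y(q))}\le1.\tag{1}$$
*Moreover, there is a measurable $h:(0,1)\to[0,1/\eta]$ such that, for $p\in(0,1)$,*
$$\lambda_0(p)=\int_0^p\frac{h(q)}{1-q}\,dq,\qquad \lambda_1(p)=\int_p^1\frac{h(q)}{q}\,dq.\tag{2}$$

*Proof.* For $\epsilon\in(0,1)$, mixability gives $p'$ such that $e^{-\eta\lambda_y(p')}\ge(1-\epsilon)e^{-\eta\lambda_y(p)}+\epsilon e^{-\eta\lambda_y(q)}$ for both $y$. By propriety,
$$\mathbb E_p\ln\left(1-\epsilon+\epsilon e^{\eta(\lambda_y(p)-\lambda_y(q))}\right)\le\eta\,\mathbb E_p(\lambda_y(p)-\lambda_y(p'))\le0.$$
Dividing by $\epsilon$ and letting $\epsilon\to0$ gives (1).

Let $0<p<q<1$. By (1) and Jensen's inequality,
$$\eta\,\mathbb E_q(\lambda_y(p)-\lambda_y(q))\le q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.$$
Add the same inequality with $p$ and $q$ interchanged, and divide by $q-p$. For $\psi:=\lambda_0-\lambda_1$ this gives
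$$\eta(\psi(q)-\psi(p))\le\ln\frac{q(1-p)}{p(1-q)}.$$
Hence the monotone functions $\lambda_0$ and $\lambda_1$ are locally Lipschitz on $(0,1)$. Wherever both are differentiable, propriety gives $(1-p)\lambda_0'(p)=-p\lambda_1'(p)$. Call this value $h(p)$; then $h(p)=p(1-p)\psi'(p)\in[0,1/\eta]$. Finally, (1) with $q=0$ and $q=1$ shows that $\lambda_0(0+)=\lambda_1(1-)=0$. ∎

We call $\lambda$ *logarithmic* if $h$ is constant almost everywhere. Equivalently, $\lambda$ is a nonnegative multiple of the log loss function on $(0,1)$.

### Examples

- The log loss function, $\lambda_0(p)=-\ln(1-p)$ and $\lambda_1(p)=-\ln p$, has $h=1$.
- The Brier loss function, $\lambda_y(p)=(y-p)^2$, is 2-mixable and has $h(p)=2p(1-p)$.
- The spherical loss function has $h(p)=p(1-p)(p^2+(1-p)^2)^{-3/2}$.

All three are CPM [16], and only the first is logarithmic.

## 3 Universal Predictions

All strings and sequences are binary. We write $\Box$ for the empty string, $|x|$ for the length of $x$, and $x^k$ for its prefix of length $k$. The notation $x\sqsubseteq w$ means that $w$ *extends* $x$, with equality allowed.

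A *predictor* is any function $F:\{0,1\}^*\to[0,1]$, and a *prediction algorithm* is a computable predictor. The loss of $F$ on $\sigma=y_1\dots y_T$ is
$$\operatorname{Loss}^\lambda_F(\sigma):=\sum_{t=1}^T\lambda_{y_t}(F(\sigma^{t-1})).$$
The subscript $1/2$ stands for the predictor that always outputs $1/2$.

A function $m$ on strings is *superadditive* if $m(w)\ge m(w0)+m(w1)$ whenever all three values are defined. A *semimeasure* is a nonnegative superadditive function $\nu$ on $\{0,1\}^*$ with $\nu(\Box)\le1$. A lower semicomputable semimeasure $M$ is *universal* if every lower semicomputable semimeasure is at most a constant multiple of $M$ [17]. This is all that we assume about $M$. In particular, the results apply to the a priori semimeasure of every universal monotone machine.

*Solomonoff's predictor* is
$$F_M(\sigma):=\frac{M(\sigma1)}{M(\sigma0)+M(\sigma1)}\in(0,1).$$
The probabilities that $F_M$ gives to the successive labels of $\sigma$ have product at least $M(\sigma)$. For a prediction algorithm $F$ the corresponding product is a computable measure, which $M$ dominates. This proves the classical bound
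$$\operatorname{Loss}^{\ln}_{F_M}(\sigma)\le\operatorname{Loss}^{\ln}_F(\sigma)+O(1),\tag{3}$$
in which the constant does not depend on $\sigma$.

## 4 A Criterion of Universality

**Theorem 1.** *Let $M$ be a universal semimeasure and $\lambda$ a CPM loss function.*

1. *If $\lambda$ is logarithmic, then $\operatorname{Loss}^\lambda_{F_M}-\operatorname{Loss}^\lambda_F$ is bounded above for every prediction algorithm $F$.*
2. *If $\lambda$ is not logarithmic, there are $\gamma>0$ and a limit computable $\zeta\in\{0,1\}^\infty$ such that, for all $T$,*
$$\operatorname{Loss}^\lambda_{F_M}(\zeta^T)\ge\operatorname{Loss}^\lambda_{1/2}(\zeta^T)+\gamma T-O(1).\tag{4}$$

Part 1 is just (3). Part 2 is proved in Sections 5 and 6. Its special case for the Brier loss function has the following consequences.

**Corollary 1.** *For every universal semimeasure $M$ there are $\gamma>0$ and $\zeta=y_1y_2\dots$ such that the predictions $p_t:=F_M(\zeta^{t-1})$ satisfy*
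$$\sum_{t=1}^T(y_t-p_t)^2\ge\left(\tfrac14+\gamma\right)T-O(1),\tag{5}$$
$$\sum_{t=1}^T(1-2p_t)(y_t-p_t)\ge\gamma T-O(1),\tag{6}$$
$$\operatorname{Loss}^{\ln}_{\phi\circ F_M}(\zeta^T)\le\operatorname{Loss}^{\ln}_{F_M}(\zeta^T)-2\gamma T+O(1),\tag{7}$$
*where $\phi(p):=p/(p+(1-p)e^{4p-2})$.*

*Proof.* Inequality (5) is (4) for the Brier loss function. It implies (6), because
$$(y-p)^2-\tfrac14=(1-2p)(y-p)-\left(p-\tfrac12\right)^2.$$
By (1) with $\eta=2$ and $q=1/2$, the numbers $pe^{2((1-p)^2-1/4)}$ and $(1-p)e^{2(p^2-1/4)}$ have sum at most 1. Normalizing them can only increase them, and it produces $\phi(p)$ and $1-\phi(p)$. Taking logarithms and using (5) gives (7). ∎

A predictor is *weakly calibrated* on $\zeta$ if $\sum_{t\le T}f(p_t)(y_t-p_t)=o(T)$ for every Lipschitz function $f$. Some deterministic predictors are weakly calibrated on all sequences [8]. By (6), no version of Solomonoff's predictor is among them.

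## 5 A Finite Game

Fix a CPM loss function $\lambda$ that is not logarithmic; from now on we omit the superscript $\lambda$. Multiplying $\lambda$ by a positive rational number, we may assume $h\le1$.

Let $\ell_y(q)$ be the loss suffered when the actual label $y$ was given probability $q\in(0,1]$. Put $h_1(q):=h(q)$ and $h_0(q):=h(1-q)$. By (2), $\ell_y(q)=\int_q^1h_y(r)\,dr/r$. Therefore
$$0\le\ell_y(q)-\ell_y(q')\le\ln(q'/q)\quad\text{for }q\le q'.\tag{8}$$
In particular, the prediction $1/2$ loses less than 1 at each step.

Let $u=y_1\dots y_n$, and let $m$ be a nonnegative function on nonempty strings that is positive on the prefixes of $u$. Set
$$\operatorname{Loss}(m,u):=\sum_{k=1}^n\ell_{y_k}\!\left(\frac{m(u^k)}{m(u^{k-1}0)+m(u^{k-1}1)}\right).$$
This quantity does not change when $m$ is rescaled. It is nonincreasing in the values of $m$ at the prefixes of $u$, and nondecreasing in all other values. We refer to this property as *monotonicity*. We write $\mathbf 1_u$ for the indicator function of the set of prefixes of $u$.

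In the game we move $S:=2^n$ tokens down the binary tree of depth $n$. A *schedule* consists of an ordering $u_1,\dots,u_S$ of $\{0,1\}^n$ and, for each $j\le S$, strings $w_{1,j}\sqsubseteq\dots\sqsubseteq w_{S,j}$ such that $w_{i,j}=u_j$ for $i\ge j$. The string $w_{i,j}$ is the position of token $j$ in round $i$. Let
$$A_i(w):=\#\{j:w\sqsubseteq w_{i,j}\},\qquad C_i:=\sum_{j<i}\mathbf 1_{u_j}.$$

For $c\in(0,1)$, a *$c$-response* to the schedule is a sequence $m_1\le\dots\le m_S$ of superadditive integer-valued functions on the nonempty strings of length at most $n$ such that
$$\max(C_i,\lfloor cA_i\rfloor)\le m_i\le A_i.\tag{9}$$
Thus the opponent must match in full the tokens whose rounds are over. It need match only a fraction $c$ of the tokens sent ahead, and it may never run ahead of the tokens.

**Proposition 1.** *For every $c\in(0,1)$ there is a schedule such that every $c$-response satisfies*
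$$\sum_{i=1}^S\left(\operatorname{Loss}(m_i+\mathbf 1_{u_i},u_i)-\operatorname{Loss}_{1/2}(u_i)\right)>3S.\tag{10}$$

The proof needs three lemmas.

### Two General Properties

The first lemma limits the benefit of extra mass placed along the actual string.

**Lemma 2.** *Let $m$ be nonnegative and superadditive, with $m(u)>0$. If $v$ is a nonempty prefix of $u$ and $E\ge0$, then*
$$\operatorname{Loss}(m+E\mathbf 1_v,u)\ge\operatorname{Loss}(m,u)-\ln(1+E/m(v)).$$

*Proof.* Only the steps $k\le|v|$ are affected. At step $k$ the probability of the actual label is multiplied by
$$\frac{1+E/m(u^k)}{1+E/(m(u^{k-1}0)+m(u^{k-1}1))}\ge1.$$
For $k\ge2$ the denominator is at least $1+E/m(u^{k-1})$. The product of these factors is therefore at most $1+E/m(v)$, and (8) applies. ∎

The second lemma says that if the leaves are filled continuously, the order of filling does not affect the total loss. It rests on the fact that a proper loss function is the gradient of its homogeneous entropy [11]. For $\tau\in(i-1,i]$ put
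$$\mu_\tau:=C_i+(\tau-i+1)\mathbf 1_{u_i}.$$

**Lemma 3.** *For every ordering of $\{0,1\}^n$,*
$$\int_0^S\operatorname{Loss}(\mu_\tau,u_{\lceil\tau\rceil})\,d\tau=\sum_{i=1}^S\operatorname{Loss}_{1/2}(u_i).$$

*Proof.* Let
$$\Phi(a_0,a_1):=\sum_ya_y\,\ell_y\!\left(\frac{a_y}{a_0+a_1}\right),$$
where terms with $a_y=0$ are zero. By (8), $\Phi$ is continuous on $[0,\infty)^2$. It is locally Lipschitz in $a_y>0$. Since $(1-p)\lambda_0'(p)+p\lambda_1'(p)=0$ almost everywhere, its derivative in $a_y$ is $\ell_y(a_y/(a_0+a_1))$ almost everywhere.

Hence the predictions made after a string $w$ contribute to the integral the total increment of $\Phi(\mu_\tau(w0),\mu_\tau(w1))$. With $k:=2^{n-|w|-1}$, this increment is $\Phi(k,k)=k\lambda_0(1/2)+k\lambda_1(1/2)$. This is also the contribution of $w$ to the right-hand side. ∎

### The Cost of Sending Mass Ahead

The third lemma finds a situation in which mass sent ahead is harmful, however much of it, between the fractions $c/2$ and 1, is matched at each level.

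The parameters are labels $y$ and $y'$, an integer $L\ge1$, numbers $0<2\rho<a_0<a_1<1/2$, and $\delta>0$. Let $z$ consist of $L$ copies of $yy'$ followed by $0$. For $1\le k\le2L+1$, let $b_k$ be $z^k$ with its last bit flipped.

For $a\in[a_0,a_1]$ we define a probability distribution $P_a$ on $\{b_1,\dots,b_{2L+1}\}$. Writing $P_a(w)$ for the probability of extending $w$, it is determined by
$$P_a(z^{2j})=\rho^j\quad(0\le j\le L),\qquad P_a(z^{2j+1})=a\rho^j\quad(0\le j<L),\qquad P_a(z)=0.$$
During the first $2L$ steps, the conditional probability of continuing along $z$ alternates between $a$ and $\rho/a$. Both numbers are below $1/2$, and so
$$0<P_a(b_k)\le2^{1-k}.\tag{11}$$
Since $P_a$ is affine in $a$, for $t\in[0,1]$ we have
$$\pi_t:=\frac{P_{a_0}+tP_{a_1}}4=\frac{1+t}4P_{a(t)},\qquad a(t):=\frac{a_0+ta_1}{1+t}.$$

We identify a vector $e=(e_1,\dots,e_{2L})$ with the function that equals $e_k$ at $z^k$ and vanishes elsewhere. Define
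$$\Gamma_k(\pi,e):=\operatorname{Loss}(\pi+e,b_k)-\operatorname{Loss}(\pi,b_k),\qquad G(t,e):=\frac14\sum_{k=1}^{2L+1}P_{a_1}(b_k)\,\Gamma_k(\pi_t,e),$$
$$\mathcal E_\delta:=\{e:\delta\ge e_1\ge\dots\ge e_{2L}\ge c\delta/2\},\qquad g_\delta(t):=\min_{e\in\mathcal E_\delta}G(t,e).$$
Each $\Gamma_k$ depends only on $e$ and on the values of $\pi$ at $z^j$ and $b_j$ for $1\le j\le2L$. It is Lipschitz on the region where these values lie between those of $\pi_0$ and 1, and $e\in[0,1]^{2L}$. Consequently $g_\delta$ is Lipschitz, and $g_\delta/\delta$ is bounded uniformly in $t$ and $\delta\le1$.

**Lemma 4.** *For every $c\in(0,1)$ the parameters can be chosen so that $a_0,a_1,\rho,\delta$ are dyadic rationals, $\delta\le2^{-2L-1}$, and*
$$\int_0^1g_\delta(t)\,dt\ge8\delta.$$

*Proof.* As $h$ is not constant almost everywhere, it takes different values at two Lebesgue points other than $1/2$. So there are labels $y,y'$ and Lebesgue points $a^*,b^*\in(0,1/2)$ of $h_y$ and $h_{y'}$, respectively, with
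$$\alpha:=h_y(a^*),\qquad\beta:=h_{y'}(b^*)-\alpha>0.$$
Put
$$\epsilon(a):=|h_y(a)-\alpha|+|h_{y'}(\rho/a)-\alpha-\beta|,\qquad I:=\ln\frac{a(1)}{a_0}>0.$$
For $a_0=a^*$, $\rho=a^*b^*$, and $a_1$ sufficiently close to $a_0$, the Lebesgue property gives
$$\int_{a_0}^{a(1)}\epsilon(a)\frac{da}a<\frac{c\beta}4I.\tag{12}$$
Both sides are continuous in $(a_0,a_1,\rho)$, as is seen by substituting $b=\rho/a$ in the second term of $\epsilon$. We can therefore fix dyadic values satisfying (12). They do not depend on $L$ or $\delta$.

The coordinate $e_k$ affects only the $k$th prediction. At that step the probability of continuing along $z$ becomes
$$\frac{\pi_t(z^k)+e_k}{\pi_t(z^{k-1})+e_k}.$$
Thus $G(t,\cdot)$ is a sum of functions of one variable, and for almost all $t$ it is differentiable at $e=0$.

Put $v:=P_{a_1}/4$ and $r_k:=v(z^k)/\pi_t(z^k)$. Let $H_k$ be $h_y(a(t))$ for odd $k$ and $h_{y'}(\rho/a(t))$ for even $k$. The strings that leave $z$ at step $k$ and those that continue along it contribute, respectively, the two terms in
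$$\frac{\partial G}{\partial e_k}(t,0)=H_k\frac{v(z^{k-1})-v(z^k)}{\pi_t(z^{k-1})}-H_kv(z^k)\left(\frac1{\pi_t(z^k)}-\frac1{\pi_t(z^{k-1})}\right)=H_k(r_{k-1}-r_k).$$
Here $r_k=1/(1+t)$ for even $k$, and $r_k=a_1/(a_0+ta_1)$ for odd $k$. The second value exceeds the first by $\Delta(t):=a'(t)/a(t)>0$.

For $e\in\mathcal E_\delta$, the linear part of $G(t,e)$ is therefore
$$\begin{aligned}\Delta(t)\sum_{j=1}^L(H_{2j}e_{2j}-H_{2j-1}e_{2j-1})&\ge\Delta(t)\Big(\beta\sum_je_{2j}-\alpha\sum_j(e_{2j-1}-e_{2j})-L\delta\,\epsilon(a(t))\Big)\\&\ge\delta\,\Delta(t)\left(\frac{c\beta L}2-1-L\,\epsilon(a(t))\right).\end{aligned}$$
The last step uses $\alpha\le1$ and $\sum_j(e_{2j-1}-e_{2j})\le e_1\le\delta$. By Fatou's lemma and (12),
$$\liminf_{\delta\to0}\frac1\delta\int_0^1g_\delta(t)\,dt\ge I\left(\frac{c\beta L}4-1\right).$$
Choose $L$ so that the right-hand side exceeds 8, and then choose a sufficiently small dyadic $\delta$. ∎

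### Proof of Proposition 1

Fix the parameters given by Lemma 4. Let $R$ be a large power of 2, to be chosen below in terms of these parameters alone. Then take $D\ge2L+1$ so large that, for $N:=2^D$, we have $c\delta N\ge1$ and all the counts in the following list are integers.

**The schedule.** Order $\{0,1\}^D$ in four phases.

1. Phase 1 contains, for each $k$, $NP_{a_0}(b_k)/4$ strings extending $b_k$.
2. Phase 2 consists of $R$ consecutive cycles. Each cycle contains, for each $k$, $NP_{a_1}(b_k)/(4R)$ new strings extending $b_k$.
3. Phase 3 contains $\delta N$ strings extending $z$.
4. Phase 4 contains all remaining strings.

There are enough strings by (11) and $\delta\le2^{-2L-1}$.

Take an integer $J>9/\delta$ and put $n:=JD$. Order $\{0,1\}^n$ lexicographically as $J$-tuples of blocks of length $D$, with the blocks ordered as above.

Call $x$ a *junction* if $|x|<n$ and $D$ divides $|x|$. The $K:=2^{n-|x|}$ leaves extending a junction $x$ occupy consecutive rounds. These rounds are divided into the four phases of $x$ according to the block that follows $x$.

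All tokens start at $\Box$. In the first round of phase 2 of $x$, the $\delta K$ tokens whose rounds form phase 3 of $x$ are moved to $xz$. We call them *parked* at $xz$ until they move again. In round $j$, token $j$ moves to $u_j$. There are no other moves, and all moves go down the tree, so this is a schedule.

**Reduction to one junction.** Fix a $c$-response and a junction $x$. Consider a round $i$ with $x\sqsubseteq u_i$ and a time $\tau\in(i-1,i]$. Let $u$ be the block of $u_i$ following $x$. For $1\le|w|\le D$, write
$$m(w):=m_i(xw),\qquad C(w):=C_i(xw),\qquad\mu(w):=\mu_\tau(xw).$$
We will prove that
$$\int\big(\operatorname{Loss}(m+\mathbf 1_u,u)-\operatorname{Loss}(\mu,u)\big)\,d\tau\ge K\left(\delta-3\sqrt{N/K}\right),\tag{13}$$
where the integral is over the $K$ rounds of $x$.

This suffices. The numbers $K$ of the junctions of a given length sum to $S$, and $K/N$ takes the values $1,N,\dots,N^{J-1}$. Summing (13) over all junctions and applying Lemma 3 shows that the left-hand side of (10) is at least $S(J\delta-6)>3S$.

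**Tokens parked further down.** Let $E$ be the number of tokens parked in round $i$ at strings $x'z$, where $x'$ is a junction longer than $x$. Such an $x'$ satisfies $xu\sqsubseteq x'\sqsubseteq u_i$ and has completed its phase 1. The number of tokens parked at $x'z$ is at most $4\delta$ times the number of leaves in that phase. These leaves branch off $u_i$ within the block following $x'$, so different $x'$ give disjoint sets of leaves. Hence
$$E\le4\delta\,C(u)\le4\delta\,\mu(u).\tag{14}$$

Tokens parked by junctions shorter than $x$ are at depth at most $|x|$, and are not counted in $A_i(xw)$. So (9) gives
$$C\le m\le C+(E+1)\mathbf 1_u+\delta K\mathbf 1_z,\tag{15}$$
and the last term can be omitted in phases 1 and 4.

Define a function $e$ as follows. In phases 1 and 4, $e:=0$. In phase 3, $e:=\delta K\mathbf 1_z$. In phase 2, $e$ is the vector with coordinates
$$e_k:=\min\big(\delta K,\ m(z^k)-C(z^k)\big),\qquad1\le k\le2L.$$
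The function $m-C$ is nonnegative and superadditive, and so it is nonincreasing along $z$. In phase 2 we also have $C(z)=0$ and $m(z)\ge\lfloor c\delta K\rfloor\ge c\delta K/2$. Therefore $e/K\in\mathcal E_\delta$ in phase 2, and $\mu+e$ is superadditive in every phase.

In every phase, (15) gives $m+1\le\mu+e+E+2$ at the prefixes of $u$, and $m\ge\mu+e$ elsewhere. Here we use that $z\not\sqsubseteq u$ in phase 2 and $z\sqsubseteq u$ in phase 3. By monotonicity, Lemma 2, and (14),
$$\begin{aligned}\operatorname{Loss}(m+\mathbf 1_u,u)&\ge\operatorname{Loss}(\mu+e+(E+2)\mathbf 1_u,u)\\&\ge\operatorname{Loss}(\mu+e,u)-4\delta-\ln(1+2/\mu(u)).\end{aligned}\tag{16}$$
For each of the $N$ blocks $u$, the value $\mu(u)$ runs through $(0,K/N]$ at unit speed. Since $\ln(1+s)\le\sqrt s$, the two subtracted terms in (16) have total integral at most
$$4\delta K+3K\sqrt{N/K}.\tag{17}$$
It remains to integrate $\operatorname{Loss}(\mu+e,u)-\operatorname{Loss}(\mu,u)$, which vanishes in phases 1 and 4.

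**Phase 3.** Here $\mu(z)$ runs through $(0,\delta K]$ at unit speed. By Lemma 2 the integral is at least
$$-\int_0^{\delta K}\ln(1+\delta K/s)\,ds=-(2\ln2)\,\delta K\ge-2\delta K.\tag{18}$$

**Phase 2.** When $u$ extends $b_k$, the integrand equals $\Gamma_k(\mu/K,e/K)$. Number the cycles $j=0,\dots,R-1$. During cycle $j$, the values of $\mu/K$ at all $z^k$ and $b_k$ exceed those of $\pi_{j/R}$ by between 0 and $1/R$. The time spent in this cycle on extensions of $b_k$ is $KP_{a_1}(b_k)/(4R)$.

Both $m(z^k)$ and $C(z^k)$ are nondecreasing in time and lie in $[0,K]$. Hence each $e_k/K$ has total variation at most 2 over the phase. If $o_j$ denotes the variation of $e/K$ within cycle $j$, summed over the coordinates, then $\sum_jo_j\le4L$.

Replace $\mu/K$ and $e/K$ by their values at the start of each cycle. By the Lipschitz property, the integral over phase 2 is at least
$$\frac KR\sum_{j=0}^{R-1}\big(g_\delta(j/R)-O(1/R+o_j)\big)\ge K\left(\int_0^1g_\delta(t)\,dt-O(1/R)\right).$$
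The implied constants depend only on the parameters of Lemma 4, and not on $D$, $x$, or the response. We choose $R$ so that the right-hand side is at least $7\delta K$. Together with (17) and (18), this gives (13). ∎

## 6 From the Game to a Data Sequence

Two gaps separate Proposition 1 from Theorem 1. A universal semimeasure need not obey the upper bound in (9), and (10) concerns an average over strings rather than a single string. Both are closed by the same device. We build a semimeasure that grows relative to $M$ when $M$ runs ahead of the tokens and also when its regret is small. Universality prevents this growth from accumulating.

*Proof of Theorem 1, part 2.* Let $M_1\le M_2\le\cdots$ be uniformly computable rational-valued semimeasures converging to $M$.

For a rational $c\in(0,1)$, a schedule satisfying Proposition 1 can be found effectively. Indeed, each schedule has finitely many $c$-responses, and (10) is a strict inequality between computable numbers. Take such a schedule; the value of $c$ will be fixed below.

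**Processes.** A *process* is specified by a string $x$ and a *capacity* $V$. The initial process is $(\Box,2)$. Each process has $S$ tokens of its own, initially located at $x$; their positions are written relative to $x$. Token $j$ has a *destination* $d_j$, initially $u_j0$. The process begins in *regular mode* and in round 1.

On entering round $i$, the process does the following. If it is in regular mode, it moves each token $j>i$ to $w_{i,j}$. In either mode it moves token $i$ to $d_i$, and this token starts a new process $(xd_i,V/S)$.

Each process runs through its own stages $s=1,2,\dots$. At stage $s$, in round $i$, it computes
$$m(w):=\lfloor SM_s(xw)/V\rfloor,\qquad1\le|w|\le n,$$
and performs four steps.

1. If $M_s(x)\ge V$, it halts.
2. If it is in regular mode and $m(w)>A_i(w)$ for some $w$, it fixes one such $w$ and switches permanently to *escape mode*. For each $j>i$ it chooses $u'_j\in\{0,1\}^n$ that extends $w_{i,j}$ and does not extend $w$ unless $w_{i,j}$ does. It then resets $d_j:=u'_j1u_j$.
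3. If it is still in regular mode and $m\ge\lfloor cA_i\rfloor$, it *records* $m$ for round $i$.
4. If $M_s(xd_i)\ge V/S$, it enters round $i+1$.

The $S$ destinations are always pairwise incomparable. So the condition in step 4 is never met in round $S$, as the process would already have halted at step 1.

We claim that *a process in round $S$ is never in escape mode after step 2.* Suppose it is, at stage $s$. Let $w$ be the string fixed when escape mode began, in round $i$, and put $A:=A_i(w)$. Then $M_s(xw)\ge(A+1)V/S$. Exactly $A$ destinations extend $w$, and the other $S-A$ are incomparable with $w$. All but at most one of the latter belong to finished rounds. Thus
$$M_s(x)\ge(A+1)V/S+(S-A-1)V/S=V,$$
and the process would have halted at step 1. This proves the claim.

**Semimeasures from tokens.** The tokens of all processes form a computably enumerable forest, in which the children of a token are the tokens of the process it starts. Suppose the tokens are given nonnegative, uniformly lower semicomputable weights. Suppose also that the total weight of the tokens of a process never exceeds the weight of the token that started it, this weight being taken as 2 for the initial process.

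Consider the finite sets of tokens, none descending from another, each of which is at some time located at an extension of a string $v$. Let $\nu(v)$ be half the supremum of the total weights of such sets. Then $\nu$ is lower semicomputable and $\nu(\Box)\le1$. The locations of a token and of its ancestors lie on one branch of the binary tree. So an admissible set for $v0$ and one for $v1$ are disjoint, and their union is admissible for $v$. Hence $\nu$ is a semimeasure.

**The choice of $c$.** Give each token of a process of capacity $V$ the weight $V/S$. Let $\nu_k$ be the resulting semimeasure when the construction is run with $c=4^{-k}$. The semimeasure $\sum_{k\ge1}2^{-k}\nu_k$ is lower semicomputable, and therefore $M\ge4\cdot4^{-k}\nu_k$ for all large $k$. Fix such a $k$ and put $c:=4^{-k}$. Whenever a process $(x,V)$ enters round $i$ in regular mode, we then have
$$SM(xw)/V\ge2cA_i(w),\qquad1\le|w|\le n.\tag{19}$$

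**A semimeasure that rewards small regret.** Define
$$X(m,u):=\operatorname{Loss}(m+\mathbf 1_u,u)-\operatorname{Loss}_{1/2}(u)-1.$$
Let $B\ge2n+1$ be an integer bounding $|X(m,u)|$ for all $u\in\{0,1\}^n$ and all $m$ with values in $\{0,\dots,S\}$. Put $\theta:=1/(S(B+2)^2)$.

For round $i$ of a process, let $f_i$ be the largest of the following numbers:

- $0$;
- $1+\theta(2-X(m,u_i))$, for each $m$ recorded for round $i$;
- $1+\theta(2+B)$, if the process is in escape mode after step 2 at some stage of round $i$.

The numbers $f_i$ are uniformly lower semicomputable and do not exceed $1+1/S$. We claim that for every process
$$\sum_{i=1}^Sf_i\le S.\tag{20}$$
If some $f_i$ is zero, the sum is at most $(S-1)(1+1/S)<S$. Otherwise the process gets past step 1 in round $S$, and by the earlier claim it never enters escape mode. Each $f_i$ is then attained at some recorded function $m_i$.

These functions form a $c$-response. They are nondecreasing in $i$, and rounding down preserves superadditivity. Steps 2 and 3 give $\lfloor cA_i\rfloor\le m_i\le A_i$. Step 4 gives $m_i(u_j)\ge1$ for $j<i$, whence $m_i\ge C_i$. By (10), $\sum_iX(m_i,u_i)>2S$, and (20) follows.

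Now give token $i$ of each process $f_i/S$ times the weight of the token that started the process. By (20), these weights define a lower semicomputable semimeasure $\nu^*$.

**The data sequence.** The initial process never halts, since $M(\Box)<2$. A process $(x,V)$ that never halts stays forever in some round $i$. Then $M_s(xd_i)<V/S$ for all $s$, so the process started in that round never halts either.

We obtain a chain of non-halting processes $(x_j,2S^{-j})$, $j=0,1,\dots$, with $x_0=\Box$. Let $\zeta$ be the sequence extending all the $x_j$. It is limit computable, because the last round of a process can be found in the limit.

Let $f^{(j)}$ be the value of $f_i$ for the last round of the $j$th process. Then $\nu^*(x_l)\ge S^{-l}\prod_{j<l}f^{(j)}$, whereas $M(x_l)\le2S^{-l}$. Since $M$ is universal,
$$\sup_l\prod_{j<l}f^{(j)}<\infty.\tag{21}$$

Let $Y_j$ be the loss of $F_M$ minus the loss of the prediction $1/2$ over the labels between $x_j$ and $x_{j+1}$. We claim that there is $X_j\in[-B,B]$ such that
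$$Y_j\ge X_j\qquad\text{and}\qquad f^{(j)}\ge1+\theta(2-X_j).\tag{22}$$
If the $j$th process enters escape mode, take $X_j:=-B$. This works because there are at most $2n+1$ such labels and the prediction $1/2$ loses less than 1 on each.

Otherwise, let $i$ be the last round of the process and $V$ its capacity. The integer-valued function $m$ is nondecreasing in $s$ and bounded by $A_i$, so it stabilizes. By (19) its final value is recorded, and this value satisfies
$$m(w)\le SM(x_jw)/V\le m(w)+1.$$
By monotonicity, the loss of $F_M$ on the $n$ labels $u_i$ following $x_j$ is at least $\operatorname{Loss}(m+\mathbf 1_{u_i},u_i)$. The remaining label of $d_i=u_i0$ contributes at least $-1$ to $Y_j$. So (22) holds with $X_j:=X(m,u_i)$.

Finally, $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$. By (21) and (22),
$$\theta\sum_{j<l}(2-X_j)-l\theta^2(B+2)^2\le O(1).$$
Since $\theta(B+2)^2\le1$, this gives
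$$\sum_{j<l}Y_j\ge\sum_{j<l}X_j\ge l-O(1).$$
Consecutive strings $x_j$ differ in length by at most $2n+1$, and an incomplete final segment contributes at least $-B$ to the regret. This proves (4) with $\gamma=1/(2n+1)$. ∎

## 7 Questions and Answers

*Why does Theorem 1 not contradict Vovk's theorem?*

Vovk's proof uses (1) to turn the regret of $F$ under $\lambda$ into a semimeasure that beats $F$ under the log loss function. When $F$ is computable, this semimeasure is lower semicomputable, and so $M$ dominates it. For $F_M$ the same transformation produces the predictor $\phi\circ F_M$ of Corollary 1. By (7) and the bound $\operatorname{Loss}^{\ln}_{F_M}\le-\ln M$, its measure is not dominated by $M$. Thus computability cannot be weakened to limit computability in Vovk's theorem.

*Is every predictor vulnerable in this way?*

No. Under the zero-one loss function any deterministic predictor can be defeated by diagonalization, but mixable loss functions are different. For each of them, the Aggregating Algorithm [15] applied to all prediction algorithms gives an incomputable predictor with bounded regret against each of them. Several proper mixable loss functions can even be handled at once [3]. The defect comes from using ratios of a universal semimeasure as predictions.

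*What goes wrong with the proof for the log loss function?*

Phase 2 raises the probability of following $z$ at steps where $h$ is small, and lowers it by the same factor at steps where $h$ is large. When $h$ is constant the two changes cancel, which is the case $\beta=0$ in Lemma 4. Otherwise each pair of steps leaves a surplus, and taking enough pairs compensates for any dominance constant $c$.

*How large is $\gamma$?*

The value given by the proof is very small and depends on both $M$ and $\lambda$. We have not determined whether it can be made independent of $M$. For bounded loss functions, such as Brier and spherical, linear growth is the largest possible order of regret.

## 8 Conclusion

Within the class of computable proper mixable loss functions, this note determines when Solomonoff's predictor is universal on individual sequences. The answer does not depend on the universal semimeasure, and there is no intermediate case. Under multiples of the log loss function the regret is bounded, and under every other loss function in the class it can grow linearly against a constant prediction.
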